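\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mm}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}
\title{Bandit optimization for approximately linear functions on every action set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximately linear bandits on every action set}
\institute{}
\maketitle

\begin{abstract}
We study adversarial bandit optimization when each loss is a linear function in dimension $d$ plus a perturbation of size at most $\epsilon$. The best general bounds charge $\sqrt d\,\epsilon$ per round, which can be far too much on a given action set. We characterize the minimax regret of every compact action set by one geometric quantity, a variant of optimal design with an $\ell_1$ constraint on the estimators. For finite sets the bounds match up to logarithmic factors for all $\epsilon$ and all horizons, and the algorithm runs in polynomial time. For infinite sets they match up to a constant and a factor $\widetilde O(d)$ in the horizon. The algorithm also adapts to unknown, time-varying perturbation sizes. Finally, we give convex bodies on which the optimal charge is $\widetilde O(\epsilon)$ per round while oracle-efficient players pay $\widetilde\Omega(d\epsilon)$.
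\end{abstract}

\section{Introduction}
In bandit optimization, a player and an adversary interact for $T$ rounds over a compact action set $\K\subseteq\Real^d$. In round $t$ the player picks $x_t\in\K$, the adversary picks a loss function $f_t$, and only the number $f_t(x_t)$ is revealed. Performance is measured by
\begin{equation}
\Reg=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\K}\sum_{t=1}^Tf_t(x).
\end{equation}

Cheng, Hatano and Takimoto~\cite{cht25} study losses that are within $\epsilon$ of a linear function, where the perturbation is selected after the action is seen. They prove a lower bound $\Omega(\epsilon T)$ and conjecture that it can be raised to $\Omega(d\epsilon T)$. Their question concerns the coefficient of $\epsilon T$, which we call the \emph{amplification}.

In the worst case over action sets, and with unlimited computation, the amplification is $\sqrt d$ up to logarithms~\cite{lsw20,liu24}. So the conjecture fails as stated. But the worst case says little about a given problem. On a simplex the amplification is constant, and on a Euclidean ball it is polynomial in $d$. Moreover, the best known algorithm that accesses $\K$ through an optimization oracle has amplification $d$~\cite{vemow25}.

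In this paper we determine how the regret depends on the action set. We introduce the \emph{robust dimension} $\D(\lambda,r)$ of $\K$. It is the cost of estimating the losses of near-optimal actions with estimators that magnify perturbations by at most $\lambda$. Our results are as follows.
\begin{enumerate}
\item The minimax regret is governed by
\[
\inf_{\lambda\ge1,\ 0<r\le1}\Big\{rT+\sqrt{\D(\lambda,r)\,T}+\lambda\epsilon T\Big\},
\]
capped at $T$. This is a lower bound up to a universal constant. Our algorithm matches it apart from a factor on the middle term, which is logarithmic in $|\K|$ and $T$ for finite sets and $O(\sqrt d\ln T)$ for all compact sets.
\item If a bound $B\sqrt T+\lambda\epsilon T$ is achievable on $\K$ for stationary losses with known $\epsilon$, then amplification $O(\lambda)$ is achievable against adaptive adversaries with unknown perturbation sizes $\epsilon_t$. On every set we obtain $\widetilde O(d\sqrt T)+O(\sqrt d\sum_t\epsilon_t)$ with high probability and with no knowledge of the $\epsilon_t$.
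\item For long horizons, the amplification is the factor to which $\K$ can be approximated using $T^{\Theta(1)}$ of its points. For shorter horizons this fails, and the minimax regret can be of order $T^{2/3}$.
\item For oracle-efficient players, the conjectured bound $\Omega(d\epsilon T)$ holds over convex bodies up to one logarithm. The hard bodies have amplification only $O(\sqrt{\ln T})$ for unrestricted players.
\end{enumerate}

\section{Related Work}
Du et al.~\cite{du20} and Lattimore et al.~\cite{lsw20} show that amplification of order $\sqrt d$, up to logarithms, is unavoidable on nearly orthogonal action sets. The latter paper gives a matching stochastic algorithm. It also characterizes noiseless estimation of a fixed function through the quantity we call $\Lambda_N$ in Section~\ref{sec:app}. Maran and Szepesv\'ari~\cite{ms26} obtain smaller amplification in kernel problems under structural assumptions. For a fixed linear part, adaptation to unknown perturbation sizes is studied in~\cite{fgmz20,wdz22}.

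For adversarial linear parts, Liu et al.~\cite{liu24} prove $\widetilde O(d\sqrt T+\sqrt d\sum_t\epsilon_t)$ with an algorithm that takes a bound on $\sum_t\epsilon_t$ as input. Van Erven et al.~\cite{vemow25} obtain $\widetilde O(d\sqrt T+d\epsilon T)$ using a linear optimization oracle. Other perturbation budgets are treated in~\cite{cht26,dg26}.

The decision-estimation coefficient gives upper and lower bounds for general model classes~\cite{frss22,fgh23}, and so applies in principle to our problem with known $\epsilon$. Our lower bound uses the same kind of two-hypothesis argument, and our algorithm follows the principle of exploration by optimization~\cite{ls20}. Those works express regret through a game over the whole model class. We show that here the game reduces to a design problem on $\K$, and that one family of unbiased estimators always suffices. This gives the constant-factor control of the amplification, the polynomial running time and the adaptivity.

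\subsection{Comparison to Cheng et al.~\cite{cht25} and Liu et al.~\cite{liu24}}
\begin{enumerate}
\item Estimators: Both papers estimate one loss vector and apply it to all actions. We estimate each action separately, minimizing variance subject to a bound on the bias. This tradeoff goes back to Sacks and Ylvisaker~\cite{sy78} in regression.
\item Bias: Their bias grows for actions that the player currently neglects. It is controlled by shrinking the domain~\cite{cht25} or by a bonus tuned to the budget~\cite{liu24}. Our bias is at most $\lambda\epsilon_t$ for all actions.
\item Optimality: Their upper bounds do not reflect the shape of $\K$. Ours is matched by a lower bound on the same set.
\end{enumerate}

\section{Preliminaries}
We fix notation, describe the game, and define the robust dimension.

\subsection{Notation}
Passing to the affine hull if necessary, we assume that $\K$ affinely spans $\Real^d$, with $d\ge1$. We write $x'=(x,1)$, $(s)_+=\max\{s,0\}$, and $\|\cdot\|$ for the Euclidean norm. Let $\Lin$ be the compact convex set of affine functions $\ell$ with $|\ell|\le1$ on $\K$. For distributions $p,q$ on $\K$, put
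\[
\|q-p\|_\Lin=\max_{\ell\in\Lin}\,(\E_q\ell-\E_p\ell).
\]
Fix a finite set $\U\subseteq\K$ such that every $x\in\K$ has some $u\in\U$ with $|\ell(x)-\ell(u)|\le1/T$ for all $\ell\in\Lin$. If $\K$ is finite, we may take $\U=\K$. In general, the usual volume argument gives $|\U|\le(1+4T)^d$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

\subsection{Problem Setting}
In round $t$, the adversary first chooses $\ell_t\in\Lin$ and $\epsilon_t\in[0,1]$, which may depend on the past. The player draws $x_t$. Knowing $x_t$, the adversary chooses $\sigma_t:\K\to[-\epsilon_t,\epsilon_t]$. The loss function is $f_t=\ell_t+\sigma_t$. For $\epsilon\in(0,1]$, let $\Mm(\epsilon,T)$ be the minimax expected regret when $\epsilon_t=\epsilon$ for all $t$.

We allow $\ell_t$ a constant term, which is the same as using linear functions of the lifted point $x'$. Our upper bounds therefore cover the losses of~\cite{cht25}, after rescaling by $2$. Our general lower bound uses the constant term as observation noise, in the following way.

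\begin{definition}
A loss sequence is \emph{stationary} if $f_t=f+\xi_t$, where $f$ is a fixed function within $\epsilon$ of some member of $\frac12\Lin$, and the $\xi_t$ are independent with density $\varphi(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$.
\end{definition}

The noise cancels in the regret, so the regret on a stationary sequence is never negative.

\subsection{Robust dimension}
\begin{definition}
Let $\mu$ be a finite measure on $\K$, $u\in\K$ and $\lambda\ge1$. A function $a\in L^2(\mu)$ is a \emph{$\lambda$-estimator} of $u$ under $\mu$ if
\[
\int a(x)\,x'\,d\mu(x)=u'\qquad\text{and}\qquad\int|a|\,d\mu\le\lambda .
\]
The \emph{robust leverage} $v_\lambda(u,\mu)$ is the minimum of $\int a^2d\mu$ over all such $a$, and is $\infty$ if there are none.
\end{definition}

If $\mu$ is a distribution and $x\sim\mu$, then $a(x)f_t(x)$ estimates $\ell_t(u)$ with bias at most $\lambda\epsilon_t$. Without the second constraint, $v_\lambda$ would be the ordinary leverage score.

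\begin{definition}
For $0<r\le1$, an \emph{$r$-price} is an affine function $w$ with $\min_\K w=1$ and $\max_\K w\le1+1/r$. Its \emph{cap} is $\{u\in\K:w(u)\le2\}$. The \emph{robust dimension} of $\K$ is
\[
\D(\lambda,r)=\sup_w\ \inf_q\ \Big(\E_qw\cdot\sup_{u\in\K:\,w(u)\le2}v_\lambda(u,q)\Big),
\]
where $w$ ranges over $r$-prices and $q$ over distributions on $\K$. For $n>0$, let
\[
\Psi(\epsilon,n)=\min\Big\{1,\ \inf_{\lambda\ge1,\ 0<r\le1}\Big(r+\sqrt{\D(\lambda,r)/n}+\lambda\epsilon\Big)\Big\}.
\]
\end{definition}

The price is the cost of playing each action, and the cap consists of the nearly cheapest ones. The design $q$ may use expensive actions to learn about the cap, but it must pay for them.

\section{Main Results}
We first describe the algorithm, then state the theorems and outline their proofs.

\begin{algorithm}[h]
\caption{Multiplicative weights with robust estimators}\label{alg}
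\begin{algorithmic}[1]
\Require $T$, parameters $\lambda\ge1$ and $\eta>0$
\State Set $W_1(u)=1$ for all $u\in\U$.
\For{$t=1,\dots,T$}
\State Let $p_t$ be the distribution on $\U$ proportional to $W_t$.
\State Choose a distribution $q_t$ on $\K$ and a $\lambda$-estimator $a_{t,u}$ of each $u\in\U$ under $q_t$, so that
\[
G_t=\|q_t-p_t\|_\Lin+12\eta\sum_{u\in\U}p_t(u)v_t(u),\qquad v_t(u)=\E_{q_t}a_{t,u}^2,
\]
is within $1/T$ of its infimum.
\State Play $x_t\sim q_t$, and put $z_t(u)=\eta\,a_{t,u}(x_t)f_t(x_t)$.
\State Set $W_{t+1}(u)=W_t(u)m_t(u)$, where $m_t(u)=1-z_t(u)+z_t(u)^2+8\eta^2v_t(u)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Multiplicative weights with robust estimators}
Like Exp2~\cite{bck12}, Algorithm~\ref{alg} keeps weights on a finite set of actions. The quadratic multiplier is in the spirit of Catoni's estimator~\cite{catoni}, and its last term is a confidence bonus as in Exp3.P~\cite{acfs02}.

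For finite $\K$, use the variables $q(x)$ and $c_{ux}=q(x)a_u(x)$. The constraints are $\sum_xc_{ux}x'=u'$ and $\sum_x|c_{ux}|\le\lambda$, and $v_t(u)=\sum_xc_{ux}^2/q(x)$. Also, $\|q-p\|_\Lin$ is the value of a linear program. So line~4 is a second-order cone program with $O(|\K|^2)$ variables, and each round takes polynomial time. For infinite $\K$, the objective is continuous in $p_t$. A fixed countable family of choices therefore suffices, and line~4 can be made measurable.

\begin{theorem}\label{thm:upper}
Let $\D(\lambda,r)\le D<\infty$ and $\gamma\in(0,1)$. Put $J=\lceil\log_2(2/r)\rceil$ and $L=\ln(3|\U|/\gamma)$. With $\eta=\sqrt{L/(12JDT)}$, Algorithm~\ref{alg} satisfies, with probability at least $1-\gamma$,
\[
\Reg\le rT+18\sqrt{JDLT}+4\lambda\sum_{t=1}^T\epsilon_t .
\]
\end{theorem}

The next theorem is our main result. It says that Theorem~\ref{thm:upper} is essentially the best possible on each action set.

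\begin{theorem}\label{thm:main}
Let $H=\ln(4T)\ln(6|\U|T)$. For every compact $\K$, every $\epsilon\in(0,1]$ and every $T\ge1$,
\[
2^{-11}\,T\,\Psi(\epsilon,T)\ \le\ \Mm(\epsilon,T)\ \le\ O\big(T\,\Psi(\epsilon,T/H)\big).
\]
\end{theorem}

Since $\Psi(\epsilon,T/H)\le\sqrt H\,\Psi(\epsilon,T)$, the two sides differ by a factor $O(\sqrt H)$. For finite $\K$ this is $O(\ln(|\K|T))$.

\begin{theorem}\label{thm:universal}
Let $B,\lambda\ge1$. Suppose that for each $\epsilon$ and $T$, some player has expected regret at most $B\sqrt T+\lambda\epsilon T$ on all stationary sequences. Then Algorithm~\ref{alg}, with parameters that do not depend on the $\epsilon_t$, satisfies against every adversary, with probability at least $1-\gamma$,
\[
\Reg=O\Big(B\sqrt{T\ln(4T)\ln(3|\U|/\gamma)}+\lambda\sum_{t=1}^T\epsilon_t\Big).
\]
On every $\K$, this conclusion holds with $B=\lambda=\sqrt d$.
\end{theorem}

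\subsection{Analysis}
For $u\in\U$, we split the regret of the linear parts as
\begin{equation}\label{eq:split}
\underbrace{\sum_t\big(\ell_t(x_t)-\E_{q_t}\ell_t\big)}_{\textsc{Sampling-Term}}
+\underbrace{\sum_t\big(\E_{q_t}\ell_t-\E_{p_t}\ell_t\big)}_{\textsc{Exploration-Term}}
+\underbrace{\sum_t\big(\E_{p_t}\ell_t-\ell_t(u)\big)}_{\textsc{Weight-Term}}.
\end{equation}
The first term is a martingale. The third is controlled by the bias and second moment of the estimators.

The difficulty is the second term. Estimators with small bias may need actions on which $p_t$ puts little weight, and the cost of these actions depends on the unknown $\ell_t$. A minimax theorem lets us act as if $\ell_t$ were known. We then group the actions by their gap under $\ell_t$ and give each group its own design, with mass proportional to the weight of the group. The resulting cost exceeds that of $p_t$ by at most $r$.

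For the lower bound in Section~\ref{sec:lower}, we run an arbitrary player on a loss proportional to $w-1$. If its regret is always small, then its own distribution of actions must be a good design for the price $w$.

\section{Proof}
This section records the basic properties of the robust leverage, proves the upper bounds, and evaluates them on several action sets.

\subsection{Robust leverage}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\mu\ge s\nu$ with $s>0$, then $v_\lambda(u,\mu)\le v_\lambda(u,\nu)/s$.
\item[(b)] The map $\mu\mapsto v_\lambda(u,\mu)$ is convex.
\item[(c)] If $q$ is a distribution and $v_\lambda(u,q)>V>0$, then there are an affine function $h$ and a number $s\ge0$ such that
\[
\lambda s+\sqrt{V\,\E_q(|h|-s)_+^2}<|h(u)|.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dim}
The function $\D(\lambda,r)$ is nonincreasing in both arguments, and $d+1\le\D(\lambda,r)\le2|\K|$. If $\lambda\ge\sqrt{d+1}$, then $\D(\lambda,r)\le2(d+1)$.
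\end{lemma}

\subsection{Useful lemmas}
\begin{lemma}\label{lem:explore}
If $\D(\lambda,r)<\infty$, then $G_t\le r+24\eta J\,\D(\lambda,r)+1/T$ in every round.
\end{lemma}
\begin{proof}
Write $p=p_t$. All its weights are positive, because $m_t(u)\ge3/4$. Let $\mathcal Q$ be the set of distributions $q$ with $v_\lambda(u,q)<\infty$ for all $u\in\U$. It is convex, and the price $w\equiv1$ shows that it is nonempty. On $\mathcal Q\times\Lin$, define
\[
G(q,\ell)=\E_q\ell-\E_p\ell+12\eta\sum_up(u)v_\lambda(u,q).
\]
This function is convex in $q$ and is linear and continuous in $\ell$, and $\Lin$ is compact and convex. Under these conditions, Fan's minimax theorem~\cite{fan} gives $\inf_q\max_\ell G=\max_\ell\inf_qG$. So we may fix $\ell$ before choosing $q$.

Let $\Delta=\ell-\min_\K\ell\in[0,2]$, and let $r_j=2^jr$ for $j=1,\dots,J$. Note that $r_J\ge2$. Partition $\U$ into $\U_1=\{\Delta\le r_1\}$ and $\U_j=\{r_{j-1}<\Delta\le r_j\}$ for $j\ge2$, and put $P_j=p(\U_j)$.

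The function $w_j=1+\Delta/r_j$ is an $r$-price whose cap contains $\U_j$. Fix $D>\D(\lambda,r)$. Choose a distribution of value less than $D$ for this price, and rescale it to a measure $\mu_j$ with $\int w_j\,d\mu_j=1$. Using Lemma~\ref{lem:basic}(a), we get
\[
\mu_j(\K)\le1,\qquad\int\Delta\,d\mu_j\le r_j,\qquad v_\lambda(u,\mu_j)\le D\quad(u\in\U_j).
\]
Let $q$ be $\frac12\sum_jP_j\mu_j$, with the remaining mass placed on a minimizer of $\ell$. Then
\[
\E_q\Delta\le\tfrac12\sum_jP_jr_j=P_1r+\sum_{j\ge2}P_jr_{j-1}\le r+\E_p\Delta .
\]
For $u\in\U_j$, Lemma~\ref{lem:basic}(a) gives $v_\lambda(u,q)\le2D/P_j$. Hence $\sum_up(u)v_\lambda(u,q)\le2JD$ and $G(q,\ell)\le r+24\eta JD$. Finally, let $D$ decrease to $\D(\lambda,r)$. \qed
\end{proof}

Let $\E_t$ denote expectation given the past, $\ell_t$ and $\epsilon_t$.

\begin{lemma}\label{lem:mult}
If $\eta\le1/4$, then for every $u\in\U$,
\begin{align*}
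\E_t[m_t(u)]&\le1-\eta\ell_t(u)+\eta\lambda\epsilon_t+12\eta^2v_t(u),\\
\E_t[1/m_t(u)]&\le1+\eta\ell_t(u)+\eta\lambda\epsilon_t .
\end{align*}
\end{lemma}
\begin{proof}
Write $z=z_t(u)$ and $b=8\eta^2v_t(u)$. Since $a_{t,u}$ is a $\lambda$-estimator, we have $|\E_tz-\eta\ell_t(u)|\le\eta\lambda\epsilon_t$, however $\sigma_t$ depends on $x_t$. Since $|f_t|\le2$, we have $\E_tz^2\le b/2$. This proves the first inequality. For the second, note that
\[
m_t(u)\,(1+z+z^2+b)=(1+b+z^2)^2-z^2\ge(1+b)^2 .
\]
With $y=\eta\ell_t(u)+\eta\lambda\epsilon_t$, we get $\E_t[1/m_t(u)]\le(1+y+\frac32b)/(1+b)^2$. Since $y\ge-1/4$, we have $(1+y)(1+b)^2\ge1+y+\frac32b$, and the claim follows. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
If $\eta>1/4$, then $L>3T/4$, and the bound exceeds the largest possible regret $4T$. So assume $\eta\le1/4$. Put $Z_t=\sum_uW_t(u)$ and $V_t=\sum_up_t(u)v_t(u)$. By Lemma~\ref{lem:mult} and $1+y\le e^y$, the processes
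\begin{align*}
X_t(u)&=\frac1{W_{t+1}(u)}\exp\Big(-\eta\sum_{s\le t}\big(\ell_s(u)+\lambda\epsilon_s\big)\Big),\\
Y_t&=\frac{Z_{t+1}}{|\U|}\exp\Big(\eta\sum_{s\le t}\big(\E_{p_s}\ell_s-\lambda\epsilon_s-12\eta V_s\big)\Big)
\end{align*}
are nonnegative supermartingales starting at $1$. By Markov's inequality, with probability at least $1-2\gamma/3$ we have $Y_T\le3/\gamma$ and $X_T(u)\le3|\U|/\gamma$ for all $u$. Multiplying these bounds and using $Z_{T+1}\ge W_{T+1}(u)$ gives
\[
\textsc{Weight-Term}\le\frac{2L}\eta+12\eta\sum_tV_t+2\lambda\sum_t\epsilon_t\qquad\text{for all }u\in\U.
\]
By the Azuma--Hoeffding inequality, the \textsc{Sampling-Term} is at most $\sqrt{2TL}$ with probability at least $1-\gamma/3$. The \textsc{Exploration-Term} is at most $\sum_t\|q_t-p_t\|_\Lin$. Passing from $\U$ to $\K$ in~(\ref{eq:split}) costs $1$, and passing from $\ell_t$ to $f_t$ costs $2\sum_t\epsilon_t$. Therefore
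\begin{equation}\label{eq:master}
\Reg\le\sum_tG_t+\frac{2L}\eta+\sqrt{2TL}+1+4\lambda\sum_t\epsilon_t .
\end{equation}
Now apply Lemma~\ref{lem:explore}. Our choice of $\eta$ gives $24\eta JDT+2L/\eta\le14\sqrt{JDLT}$, and also $\sqrt{2TL}+2\le4\sqrt{JDLT}$. \qed
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
\begin{proof}
Fix $(\lambda,r)$ with $\D(\lambda,r)<\infty$. Replacing $r$ by $\max\{r,1/T\}$ does not increase $\D$, adds at most $1$ to $rT$, and ensures $J\le\log_2(4T)$. Apply Theorem~\ref{thm:upper} with $\gamma=1/(2T)$. The failure event adds at most $2$ to the expected regret, so
\[
\Mm(\epsilon,T)=O\Big(rT+\sqrt{\D(\lambda,r)HT}+\lambda\epsilon T\Big).
\]
Take the infimum, and recall that $\Mm\le4T$. \qed
\end{proof}

\begin{remark}
For known $\epsilon$, this rate does not require computing $\D$. We may assume $L\le T$. Start from the guess $\psi=\max\{\epsilon,4\sqrt{L/T}\}$, and run with $\lambda=\psi/\epsilon$ and $\eta=L/(\psi T)$. Double $\psi$ and restart whenever line~4 is infeasible or gives $G_t>25\psi+1/T$. By optional stopping, (\ref{eq:master}) applies to each phase, which therefore costs $O(\psi T)$. If $\Psi(\epsilon,T/H)<1$, then Lemma~\ref{lem:explore} shows that $\psi$ never exceeds $O(\Psi(\epsilon,T/H))$.
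\end{remark}

\subsection{Application to particular action sets}\label{sec:app}
Let $\Lambda_N$ be the infimum of all $\lambda$ for which there is a set $S\subseteq\K$ with $|S|\le N$ such that every $u\in\K$ can be written as
\begin{equation}\label{eq:span}
u'=\sum_{x\in S}c_xx',\qquad\sum_{x\in S}|c_x|\le\lambda .
\end{equation}
For example, (\ref{eq:span}) holds if $S=-S$, $\lambda\ge1$ and $\K\subseteq\lambda\,\conv S$, because $\lambda y=\frac{1+\lambda}2y+\frac{1-\lambda}2(-y)$. Thus $\Lambda_N$ measures approximation by polytopes with $N$ vertices. In black-box optimization of a fixed function, querying $S$ determines every value to within $(\lambda+1)\epsilon$~\cite{lsw20}. For long horizons, the same quantity governs the adversarial game.

\begin{corollary}\label{cor:poly}
If $T\ge(2d/\epsilon)^8$, then
\[
2^{-13}\,T\min\{1,\epsilon\Lambda_{T^2}\}\le\Mm(\epsilon,T)\le O\big(T\min\{1,\epsilon\Lambda_{\sqrt T}\}\big).
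\]
\end{corollary}
\begin{proof}
For the upper bound, take $\lambda=2\Lambda_{\sqrt T}$ and let $q$ be uniform on a corresponding set $S$. This gives $\D(\lambda,\epsilon)\le2\lambda^2\sqrt T/\epsilon$. We have $H=O(d\ln^2T)$ and $\epsilon^3\sqrt T\ge dT^{1/8}$. So $\sqrt{\D(\lambda,\epsilon)H/T}=O(\lambda\epsilon)$, and Theorem~\ref{thm:main} applies.

For the lower bound, it suffices to show that $\D(\lambda,r)<T$ implies $\Lambda_{T^2}\le4\lambda$. We use a sampling argument in the style of~\cite{hw87}. The price $w\equiv1$ gives a distribution $q$ with $v_\lambda(u,q)\le T$ for all $u$. Since $\E_q|a|\le(\E_qa^2)^{1/2}$, we may assume $\lambda\le\sqrt T$.

Let $h$ be affine with $\max_\K|h|=|h(u)|=1$, and let $a$ be an optimal estimator of $u$. Then
\[
1=|\E_q[ah]|\le\tfrac12+\sqrt{T\cdot q\big(|h|>\tfrac1{2\lambda}\big)},
\]
so $q(|h|>\frac1{2\lambda})\ge\frac1{4T}$. These functions $h$ form the unit sphere of a $(d+1)$-dimensional normed space. It has a $\frac1{4\lambda}$-net of size at most $(9\sqrt T)^{d+1}$.

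Let $S$ consist of $T^2$ independent samples from $q$. Since $(9\sqrt T)^{d+1}e^{-T/4}<1$, with positive probability every $h$ in the net has $\max_S|h|>\frac1{2\lambda}$. Then $\max_\K|h|\le4\lambda\max_S|h|$ for all affine $h$. By the separation theorem, this is~(\ref{eq:span}) with $4\lambda$ in place of $\lambda$. \qed
\end{proof}

\begin{corollary}\label{cor:balls}
Let $\K=\{x:\|x\|_\alpha\le1\}$ with $1\le\alpha\le2$. If $T\ge(2d/\epsilon)^8$, then
\[
\Mm(\epsilon,T)=\Theta\Big(T\min\Big\{1,\ \epsilon\Big(1+\frac d{\ln T}\Big)^{1-1/\alpha}\Big\}\Big).
\]
\end{corollary}

The proof is in the appendix. In the next example, the amplification does not depend on the dimension.

\begin{corollary}
Let $\K$ consist of the indicator vectors of the bases of a matroid of rank $k$ on $n$ elements. Then $\D(2k,r)\le8k^2n$ for all $r$. Hence Algorithm~\ref{alg} has regret $\widetilde O(\sqrt{k^3nT})+8k\sum_t\epsilon_t$ with high probability.
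\end{corollary}
\begin{proof}
Let the basis $x_0$ minimize the price $w$. Let $u$ lie in the cap and contain $s\le k$ elements outside $x_0$. By Brualdi's exchange theorem~\cite{brualdi}, $u-x_0=\sum_{i=1}^s(y_i-x_0)$, where the $y_i$ are distinct bases, each obtained from $x_0$ by one exchange. The numbers $w(y_i)-1$ are nonnegative and sum to $w(u)-1$, so every $y_i$ lies in the cap.

Put mass $\frac12$ on $x_0$, and spread the rest uniformly over the at most $kn$ bases in the cap that are within one exchange of $x_0$. The identity $u'=\sum_iy_i'-(s-1)x_0'$ gives $v_{2k}(u,q)\le2k^2n+2k^2$. Also $\E_qw\le2$. Apply Theorem~\ref{thm:upper} with $r=1/T$ and $\ln|\K|\le k\ln n$. \qed
\end{proof}

The last example shows that prices cannot be dropped from the theory. Let $n=d-1$ and $M\ge2n$, and suppose $\kappa=\sqrt{6\ln M/n}<1$. By Hoeffding's inequality, there are $y_1,\dots,y_M\in\{\pm n^{-1/2}\}^n$ with $|y_i^\top y_j|\le\kappa$ for $i\ne j$. Let $\K$ consist of the \emph{top} points $(y_i,1)$ and the \emph{bottom} points $(\pm\sqrt n\,e_j,0)$, where $e_j$ are the coordinate vectors.

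\begin{corollary}\label{cor:twothirds}
For this set, $\Lambda_{2d}\le3$. Yet for all $\epsilon$ and $T$, up to factors logarithmic in $MT$, the minimax regret equals
\[
\min\Big\{T,\ \sqrt{dT}+\epsilon T+\min\big\{\sqrt d\,\epsilon T,\ T^{2/3},\ \sqrt{MT}\big\}\Big\}.
\]
\end{corollary}
\begin{proof}
The difference of two lifted top points is a combination of the $2n$ lifted bottom points with coefficients at most $1/n$ in absolute value. This gives $\Lambda_{2d}\le3$.

Given an $r$-price, let $S$ contain the bottom points of its cap and, if there is one, a single top point of its cap. Let $q$ put mass $1-r/2$ uniformly on $S$ and mass $r/2$ uniformly on all bottom points. Then $\E_qw\le3$, and $v_3(u,q)\le2(2n+1)+8/r$ on the cap. So $\D(3,r)=O(d+1/r)$. The upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:dim}, using the pairs $(\lambda,r)=(\sqrt{d+1},1/T)$, $(3,T^{-1/3})$ and $(1,1/T)$.

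For the lower bound, $\D\ge d+1$ and $\lambda\ge1$ account for $\sqrt{dT}+\epsilon T$. If $\lambda>1/(2\kappa)$, then $\lambda\epsilon T\ge\epsilon T/(2\kappa)$, which is enough.

Otherwise, take the price equal to $1$ on top and $1+1/r$ on the bottom. Let $q$ give the bottom mass $\beta$. Some top point $u=(y_i,1)$ has mass at most $1/M$. The function $h(y,b)=y_i^\top y$ has absolute value $1$ at $u$ and on the bottom, and at most $\kappa$ elsewhere. Every $\lambda$-estimator $a$ of $u$ therefore satisfies
\[
1=\E_q[ah]\le\tfrac12+\sqrt{(1/M+\beta)\,\E_qa^2}.
\]
It follows that
\[
\D(\lambda,r)\ge\inf_{\beta}\frac{1+\beta/r}{4(1/M+\beta)}\ge\tfrac14\min\{M,1/r\}.
\]
Hence $rT+\sqrt{\D(\lambda,r)T}\ge\frac12\min\{\sqrt{MT},T^{2/3}\}$. \qed
\end{proof}

So $2d$ black-box queries optimize a fixed function on this set to within $O(\epsilon)$, while in the online game the amplification stays near $\sqrt d$ until the regret reaches $\min\{T^{2/3},\sqrt{MT}\}$. The bottom points act like the costly revealing actions of partial monitoring~\cite{bartok}.

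\section{Lower bound}\label{sec:lower}
\subsection{Every action set}
We use the following testing lemma, which is proved in the appendix.

\begin{lemma}\label{lem:test}
Fix a player. Let $\Prob^0$ and $\Prob^1$ be the laws of the game under stationary sequences with fixed parts $f^0$ and $f^1$. Let $E$ be an event determined by the actions, on which $\sum_t(f^1-f^0)(x_t)^2\le1/160$. Then $\Prob^1(E)\ge\Prob^0(E)-1/4$.
\end{lemma}

The main step turns any good player into a good design.

\begin{lemma}\label{lem:extract}
Let $16\epsilon\le r\le1$ and $r\sqrt T\ge4$. If some player has expected regret at most $rT/128$ on all stationary sequences, then $\D(r/(4\epsilon),r)\le45r^2T$.
\end{lemma}
\begin{proof}
Put $\lambda=r/(4\epsilon)$ and $V=40r^2T$. Fix an $r$-price $w$, and let $f^0=r(w-1)/16$. This function takes values in $[0,1/16]$ and has minimum $0$. Let $q$ be the law under $\Prob^0$ of the action in a uniformly random round. The regret bound gives $\E_qf^0\le r/128$, that is, $\E_qw\le9/8$. It remains to show that $v_\lambda(u,q)\le V$ on the cap.

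Suppose this fails at $u$, and take $h$ and $s$ from Lemma~\ref{lem:basic}(c). Rescale both, and change the sign of $h$ if necessary, so that $|h|\le w$ on $\K$ and $h(u^*)=-w(u^*)$ for some $u^*\in\K$. Then $|h(u)|\le2$. With $g=\mathrm{sign}(h)(|h|-s)_+$, we obtain
\[
s\le2/\lambda=8\epsilon/r\qquad\text{and}\qquad\E_qg^2\le4/V .
\]
Define $f^1=f^0+rg/8$. It is within $rs/8\le\epsilon$ of the affine function $\ell^1=f^0+rh/8$, and $|\ell^1|\le\frac1{16}+\frac{r+1}8<\frac12$. So $f^1$ defines a stationary sequence. Moreover,
\[
f^1(u^*)\le\ell^1(u^*)+\epsilon=-\frac{r(w(u^*)+1)}{16}+\epsilon\le-\frac r{16}.
\]

Let $E$ be the event $\sum_t(f^1-f^0)(x_t)^2\le1/160$. Under $\Prob^0$, this sum has mean at most $Tr^2/(16V)=1/640$. Hence $\Prob^0(E)\ge3/4$, and Lemma~\ref{lem:test} gives $\Prob^1(E)\ge1/2$. On $E$, the Cauchy--Schwarz inequality and $f^0\ge0$ give
\[
\sum_tf^1(x_t)\ge-\sqrt{T/160}\ge-rT/32 .
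\]
So the regret under $f^1$ is at least $rT/32$ on $E$. Its expectation is at least $rT/64$, a contradiction. \qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
Let $R$ be the worst-case expected regret of a player. We need two simple bounds.

First, $R\ge\epsilon T$. Indeed, take $\ell_t=0$, and let $\sigma_t$ equal $\epsilon$ at $x_t$ and $-\epsilon$ elsewhere. Of any two actions, one is played at most $T/2$ times, and its total loss is at most $0$.

Second, $R\ge\sqrt T/51$. Let $f^0=0$, and let $h$ be affine with minimum $-1$ and maximum $1$ on $\K$. After possibly changing the sign of $h$, the event $\sum_th(x_t)\ge0$ has probability at least $1/2$ under $\Prob^0$. For $f^1=h/\sqrt{160T}$, it has probability at least $1/4$ under $\Prob^1$ by Lemma~\ref{lem:test}. On this event the regret is at least $\sqrt{T/160}$.

Now put $r=256R/T$. If $r>1$, we are done. Otherwise the two bounds show that Lemma~\ref{lem:extract} applies, and
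\[
\Psi(\epsilon,T)\le r+\sqrt{45}\,r+r/4\le8r=2^{11}R/T .\tag*{\qed}
\]
\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
Given $r\in(0,1]$, take $\epsilon=r/(256\lambda)$ and $T_0=\lceil(256B/r)^2\rceil$. Then $B\sqrt{T_0}+\lambda\epsilon T_0\le rT_0/128$. Lemma~\ref{lem:extract} at horizon $T_0$ gives $\D(64\lambda,r)=O(B^2)$. Apply Theorem~\ref{thm:upper} with $r=1/T$. For the last statement, use $\D(\sqrt{d+1},1/T)\le2(d+1)$ instead. \qed
\end{proof}

\subsection{Players with oracle access}
Now suppose that the player knows only that $\K$ is a symmetric convex body with $\mathbb B\subseteq\K\subseteq\sqrt d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. It may call a separation oracle and a linear optimization oracle for $\K$. It must play points of $\K$, and its computation is otherwise unlimited.

\begin{theorem}\label{thm:oracle}
Let $Q$ bound the number of oracle calls plus $T$, and suppose $k=2\ln(16dQ)<d$. For every such player, there are a body $\K$ with $\Lambda_{2d}\le\sqrt k$ and a fixed loss function, within $\epsilon$ of a linear one, on which the expected regret is at least
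\[
\tfrac78\,T\min\{1,\ \epsilon d/k\}.
\]
\end{theorem}

The proof combines the hidden spikes of Brieden et al.~\cite{brieden} with a linear function that the perturbation erases almost everywhere, as in~\cite{du20,lsw20}. Each contributes a factor $\sqrt{d/k}$.

\begin{proof}
Let $\rho=\sqrt{d/k}$, and let $o_1,\dots,o_d$ be a uniformly random orthonormal basis. Put $S=\{\pm\rho o_i\}$ and $\K=\conv(\mathbb B\cup S)$. Since $\K\subseteq\sqrt k\,\conv S$, we have $\Lambda_{2d}\le\sqrt k$. The oracles for $\K$ return the answer for $\mathbb B$ whenever that answer is valid.

Let $\beta=\min\{1,\epsilon\rho^2\}$ and $\ell(x)=-\beta o_1^\top x/\rho$. Set $f(x)=0$ if $|o_1^\top x|\le1/\rho$, and $f(x)=\ell(x)$ otherwise. Then $\ell\in\Lin$, $|f-\ell|\le\beta/\rho^2\le\epsilon$, and $f(\rho o_1)=-\beta$.

Run the player on $\mathbb B$ with zero losses, separating an outside point $y$ by the hyperplane with normal $y$. This run produces at most $Q$ query vectors and actions, all independent of the basis. For fixed $y$, we have $\Prob(|o_i^\top y|>\|y\|/\rho)\le2e^{-d/(2\rho^2)}=1/(8dQ)$. So with probability at least $7/8$, all these vectors satisfy $|o_i^\top y|\le\|y\|/\rho$ for all $i$.

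On this event, $\K$ and $\mathbb B$ have the same support function in every queried direction, so all oracle answers are valid for $\K$. Also, $f$ vanishes at every action. The run on $(\K,f)$ is therefore identical, and its regret is $\beta T$. The regret on a fixed loss is never negative, so averaging over the basis proves the claim. \qed
\end{proof}

Suppose $T\ge(2d/\epsilon)^8$ and $Q=T^{O(1)}$. By Corollary~\ref{cor:poly}, a player who knows this body has regret $O(\epsilon T\sqrt{\ln T})$. Oracle access thus costs a factor $d$, up to logarithms. The theorem also shows that the term $d\epsilon T$ in~\cite{vemow25} is optimal up to logarithms.

\section{Conclusion}
The robust dimension determines the regret for approximately linear losses on each action set, and one algorithm attains it. The conjectured amplification $d$ describes oracle-efficient players. Two questions remain open here. For infinite sets, our bounds differ by a factor $O(d\ln^2T)$ in the horizon, and removing it would include determining the unperturbed minimax regret of every convex body. Also, we require $\epsilon_t$ to be fixed before the action is drawn, so budgets that count only the perturbation at the played point are not covered.

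\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
(a) If $a$ is a $\lambda$-estimator under $\nu$, then $a\,\frac{d\nu}{d\mu}$ is one under $\mu$. Its second moment is $\int a^2\frac{d\nu}{d\mu}\,d\nu\le\frac1s\int a^2d\nu$.

(b) Let $\mu=\alpha\mu_1+(1-\alpha)\mu_2$, and let $a_i$ be a $\lambda$-estimator under $\mu_i$. Put $g=\alpha\frac{d\mu_1}{d\mu}\in[0,1]$ and $a=ga_1+(1-g)a_2$. Then $a\,d\mu=\alpha a_1d\mu_1+(1-\alpha)a_2d\mu_2$, so $a$ is a $\lambda$-estimator under $\mu$. Now integrate $a^2\le ga_1^2+(1-g)a_2^2$.

(c) The set $A=\{a:\E_q|a|\le\lambda,\ \E_qa^2\le V\}$ is convex and weakly compact in $L^2(q)$. Its image under $a\mapsto\E_q[ax']$ is therefore compact and convex, and it does not contain $u'$. Strict separation gives an affine $h$ with $h(u)>\sup_{a\in A}\E_q[ah]$. The constraint $\E_q|a|\le\lambda$ holds strictly at $a=0$. So there is a Lagrange multiplier $s\ge0$ with
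\[
\sup_{a\in A}\E_q[ah]=\lambda s+\sup_{\E_qa^2\le V}\E_q\big[ah-s|a|\big]=\lambda s+\sqrt{V\,\E_q(|h|-s)_+^2}.\tag*{\qed}
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dim}}
\begin{proof}
Monotonicity is immediate. Write $M=\E_q[x'x'^\top]$. For the lower bound, take $w\equiv1$. If all robust leverages are finite, then $M$ is invertible and $v_\lambda(u,q)\ge u'^\top M^{-1}u'$. The right side has mean $d+1$ for $u\sim q$.

For the upper bounds we choose $q$ on the cap, so that $\E_qw\le2$. If $\K$ is finite, the uniform distribution gives $v_1(u,q)\le|\K|$. In general, the Kiefer--Wolfowitz theorem~\cite{kw60} gives a distribution $q$ on the cap such that every $u$ in the cap has $u'$ in the range of $M$ and $u'^\top M^+u'\le d+1$. Here $M^+$ is the pseudoinverse. The function $a(x)=u'^\top M^+x'$ then satisfies $\E_q[ax']=u'$ and $(\E_q|a|)^2\le\E_qa^2\le d+1$. \qed
\end{proof}

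\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
We use a stopping argument for the Hellinger distance; related chain rules appear in~\cite{fg23placeholder}. Condition on the player's internal randomness. Let $\widetilde\Prob$ be the law of the game in which round $t$ uses $f^1$ if $\sum_{s\le t}(f^1-f^0)(x_s)^2\le1/160$, and uses $f^0$ otherwise. Then $\widetilde\Prob(E)=\Prob^1(E)$.

Given the past, the densities of the $t$-th observation under $\Prob^0$ and $\widetilde\Prob$ differ by a shift $\delta_t$. On every path, $\sum_t\delta_t^2\le1/160$. The function $\sqrt\varphi$ is absolutely continuous on $\Real$, and its derivative has $L^2$ norm $\pi$. Hence
\[
\rho_t:=\int\sqrt{\varphi(z)\varphi(z-\delta_t)}\,dz\ge1-\pi^2\delta_t^2/2 .
\]
The geometric mean of the two conditional densities, divided by $\rho_t$, is again a conditional density. So the Hellinger affinity $\rho$ of the two laws is the expectation of $\prod_t\rho_t$ under some probability measure. Thus $\rho\ge1-\pi^2/320$, and the total variation distance is at most $\sqrt{2(1-\rho)}\le\pi/\sqrt{160}<1/4$. \qed
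\end{proof}

\subsection{Proof of Corollary~\ref{cor:balls}}
\begin{proof}
By Corollary~\ref{cor:poly}, it suffices to show that $\Lambda_N=\Theta((1+d/\ln N)^{1-1/\alpha})$ for $N\ge(2d)^4$.

For the upper bound, let $b=\min\{d,\max\{1,\lfloor\frac14\ln N\rfloor\}\}$. Split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. The unit ball of each block has a symmetric $\frac12$-net of size at most $2\cdot5^b$, whose convex hull contains that ball scaled by $\frac12$. The union $S$ of these nets has at most $2d5^b\le N$ points. H\"older's inequality gives $\K\subseteq2\lceil d/b\rceil^{1-1/\alpha}\conv S$.

For the lower bound, fix $S\subseteq\K$ with $|S|\le N$. Let $b=\lceil\ln(4N)\rceil$, and let $\theta$ be uniform on $\{\pm1\}^d$. For $x\in\K$, the $b$ largest coordinates have $1$-norm at most $b^{1-1/\alpha}$, and the others have Euclidean norm at most $b^{1/2-1/\alpha}$. By Hoeffding's inequality, $|\theta^\top x|>3b^{1-1/\alpha}$ has probability at most $2e^{-b}\le1/(2N)$. So some $\theta$ satisfies $|\theta^\top x|\le3b^{1-1/\alpha}$ on all of $S$, while $\max_\K\theta^\top x=d^{1-1/\alpha}$. Hence $\Lambda_N\ge\max\{1,\frac13(d/b)^{1-1/\alpha}\}$. \qed
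\end{proof}

\end{document}
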